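# How Much Can Adaptive Rollouts Save? Near-Tight Minimax Rates for Robustness to Hidden Prompt Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-aware post-training spends rollouts unevenly, aiming to improve the hardest prompts at no extra cost. We determine, up to logarithmic factors, how much this can save in the worst case. The task is to match, within $\epsilon$, the best policy in a class $\Pi$, as measured by the failure rate on the worst *unlabeled* subpopulation of mass $\alpha$. We assume that $\Pi$ is finite, that a reference model covers it with coefficient $C$, and that prompts can be queried repeatedly. We also assume a known bound $\nu$ on the optimal risk, where $\nu=1$ is always valid.

Write $d=\log|\Pi|$ and $\bar\nu=\nu+\epsilon$. Learners that fix a prompt's rollout count before seeing its outcomes need $\tilde\Theta(dC\bar\nu/(\alpha\epsilon^2))$ rollouts. **Unrestricted learners save a factor $\tilde\Theta(\min\{1/\alpha,\,1+C\bar\nu\})$.** Once $C\bar\nu\ge1$, the cost of finding hard prompts and the cost of exploring them therefore add instead of multiplying. Our algorithm couples a prompt adversary with a rollout adversary and returns a mixture of policies. The saving disappears if the output must be a single member of $\Pi$. For $\nu=1$, $C\le\epsilon^{-2}$ and possibly noisy verifiers, it also disappears for two-stage schemes with a fixed pilot size. These results count rollouts, and the algorithm is not computationally efficient.

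## 1 Introduction

Standard reinforcement learning (RL) with a verifier gives every prompt the same number of rollouts. Panaganti et al. (2026) replace this rule with two controllers inspired by group distributionally robust optimization (GDRO). Prompts are sorted into bins by their observed pass rates. One controller reweights the bins, and the other moves rollouts between them. Their theory treats the controllers separately, with the bins held fixed. They leave open how to couple them, whether such training protects hidden subpopulations, and whether it changes the compute that learning requires.

We study the question behind all three. *If a policy must do well on every sufficiently large group of prompts, and no group is labeled, how many rollouts can adaptivity save?*

There are two costs. A group of mass $\alpha$ appears once in $1/\alpha$ prompts, so it has to be found. Comparing all candidate policies on one prompt takes about $C$ times as many rollouts as evaluating one of them, so the prompt has to be explored. A static allocation pays the product of these costs.

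The natural remedy is to measure difficulty first and explore only the hard prompts. However, the worst group may differ from the other prompts by only $\epsilon$ in pass rate. Resolving that difference costs $\epsilon^{-2}$ rollouts per prompt, which can cancel the whole saving. The worst group also changes whenever the policy does. We show that it never has to be identified.

Our contributions concern finite classes with coverage $C$ and optimal risk at most $\nu$:

1. **An additive upper bound.** A coupled two-adversary algorithm returns a mixture with excess risk at most $\epsilon$ after $\tilde O\big(d(C\bar\nu+1/\alpha)/\epsilon^2\big)$ rollouts. It needs no realizability, convexity or margin assumption (Theorem 4.1).
2. **The minimax value of adaptivity.** Together with a static variant, this algorithm is optimal up to logarithms in $d$, $C$, $\alpha$, $\nu$ and $\epsilon$ (Theorem 4.2(a,b)). The optimal saving is
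$$G=\min\{1/\alpha,\;1+C\bar\nu\}.$$
3. **Ablations by lower bounds.** Mixtures of $s\le1/(32\epsilon)$ policies save at most $\tilde O(1+s\bar\nu)$. For $\nu=1$ and possibly noisy verifiers, a two-stage scheme with a fixed pilot size saves at most $\tilde O(1+C\epsilon^2)$ (Theorem 4.2(c,d)).
4. **A pass@k guarantee without realizability.** Rajaraman et al. (2026) separate the cost of coverage from the target accuracy when some policy is perfect. We obtain such a separation, for pass@$k$, when every policy makes errors (Corollary 4.3).

## 2 Preliminaries

### 2.1 Reinforcement Learning with a Verifier

Prompts $x$ are drawn from $\mathcal D$, and responses $y$ lie in a countable set. A *rollout* is one verifier query $(x,y)$. It returns a failure bit with mean $f(x,y)$, independently of other queries. The verifier is *deterministic* if $f$ takes values in $\{0,1\}$. The failure rate of a policy on a prompt is
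$$L_\pi(x)=\sum_y\pi(y\mid x)f(x,y).$$

**Assumption 2.1 (Coverage).** The learner knows a finite class $\Pi$, a policy $\pi_{\rm ref}$ and a number $C\ge1$ such that $\pi(y\mid x)\le C\pi_{\rm ref}(y\mid x)$ for all $\pi\in\Pi$ and all $x,y$.

**Remark 2.2 (Only the comparator needs coverage).** If the assumption fails, replace each $\pi$ by $\min\{\pi,C\pi_{\rm ref}\}$ and put the missing mass on a dummy response $\perp$ that always fails. The new class is covered by $(C\pi_{\rm ref}+\delta_\perp)/(C+1)$ with coefficient $C+1$. Failure rates can only increase, and covered policies are unchanged. Our upper bounds then hold against the best covered policy.

### 2.2 GDRO over Hidden Groups

Let $\mathcal W$ be the set of densities $w$ with respect to $\mathcal D$ that satisfy $0\le w\le1/\alpha$. These describe all subpopulations of mass at least $\alpha\in(0,1]$. Following Duchi et al. (2023), define
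$$R_\alpha(\pi)=\sup_{w\in\mathcal W}\mathbb E[wL_\pi]=\min_{t\in[0,1]}\Big\{t+\tfrac1\alpha\,\mathbb E(L_\pi-t)_+\Big\}.\tag{1}$$
The second equality is the dual formula for conditional value-at-risk (Rockafellar and Uryasev, 2002). Any minimizer $t$ is at most $R_\alpha(\pi)$, and $R_\alpha$ is convex in $\pi$.

Put $\mathrm{OPT}=\min_{\pi\in\Pi}R_\alpha(\pi)$. The learner is given $\nu\in[0,1]$ with $\mathrm{OPT}\le\nu$. It *succeeds* if its output satisfies $R_\alpha(\hat\pi)\le\mathrm{OPT}+\epsilon$.

### 2.3 Learners and Budgets

A learner draws prompts for free and may query any drawn prompt repeatedly, with any responses. It has *budget* $N$ if it never uses more than $N$ rollouts. Its output may be any policy. We consider two restrictions on allocation.

- A **committed** learner fixes a prompt's total rollout count when it first queries that prompt. The count may depend on the prompt and on all earlier data, and the responses may be chosen adaptively.
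- A **fixed-pilot** learner starts every prompt it queries with the same number $k$ of rollouts, then commits to the number of further rollouts. The number $k$ may depend on the problem parameters.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. A tilde hides polylogarithmic factors in $C$, $1/\alpha$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the allowed failure probability.

## 3 Method

Let $\epsilon\in(0,1]$, $J=\lceil\log_2(20/\epsilon)\rceil$, $\Delta_j=2^{-j}$ and $\Delta=\Delta_J$. Let $\ell$ be the least integer with $\ell\ge J$ and $20J^2\ell e^{-\ell}\le\alpha^2\Delta$, so $\ell\lesssim\log(2/(\alpha\epsilon))$. The batch size is $M=\lceil\ell/\alpha\rceil$ and the quota is $Q=\lceil14\alpha M\rceil$. These choices give
$$\ell\le\alpha M\le2\ell,\qquad Q\le15\alpha M,\qquad 10J^2Me^{-\ell}\le\alpha\Delta.\tag{2}$$

An *expert* is a pair $e=(\pi,t)$, where $\pi\in\Pi$ and the threshold $t\in[0,\nu]$ is either $\nu$ or a multiple of $\Delta$. Let $\mathcal E$ be the set of experts. The algorithm maintains a distribution $\rho$ on $\mathcal E$, with mixture policy $\pi_\rho=\mathbb E_{(\pi,t)\sim\rho}\,\pi$.

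### 3.1 Measuring Difficulty at Many Resolutions

**The ladder.** Fix $0\le t\le\omega\le1$ and a stream of i.i.d. samples in $[0,1]$ with mean $t+z$. Rung $j\in[J]$ reads
$$n_j(\omega)=\big\lceil20\ell(\omega+\Delta_j)/\Delta_j^2\big\rceil$$
fresh samples and sets $\hat z_j$ to their mean minus $t$. The ladder stops at the first rung $\tau$ with $\hat z_\tau\ge\Delta_\tau$. If there is none, $\tau=\infty$. Deciding whether $\tau=j$ requires only the first $j$ rungs.

**Probes.** A probe of $e=(\pi,t)$ at prompt $x$ and scale $j$ runs the first $j$ rungs, with $\omega=\nu$, on failure bits of $\pi$ at $x$. If $\tau\ne j$, it returns $0$. If $\tau=j$, it draws an independent copy $\tilde z_j$ of $\hat z_j$ and returns $\tilde z_j/(4\Delta_j)$, clipped to $[0,1]$. The number of bits it needs is at most
$$r_j:=n_j(\nu)+\sum_{i\le j}n_i(\nu)\le63\,\ell\,(\nu+\Delta_j)/\Delta_j^2.\tag{3}$$

We supply these bits in two ways.

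- A **shared probe** serves all experts at once. Draw $\lceil4Cr_j\rceil$ rollouts from $\pi_{\rm ref}$. For each $\pi$, accept a response $y$ with probability $\pi(y\mid x)/(C\pi_{\rm ref}(y\mid x))$. The accepted rollouts are i.i.d. rollouts of $\pi$. Return $0$ if fewer than $r_j$ are accepted, which has probability $\sigma_j=\Pr[\mathrm{Bin}(\lceil4Cr_j\rceil,1/C)<r_j]$.
- A **solo probe** serves one expert. Draw $r_j$ rollouts from $\pi$, and independently replace the result by $0$ with probability $\sigma_j$.

For a fixed expert, the two outputs have the same law. Denote the output by $\xi_j(e,x)$ and its mean by $a_j(e,x)$.

### 3.2 The Prompt Adversary: Bins with a Quota

The difficulty of $x$ at scale $j$ is $b_j(x)=\mathbb E_{e\sim\rho}\,a_j(e,x)$. A solo probe of a freshly drawn $e\sim\rho$ has this mean. Feed such probes to a second ladder, with $t=\omega=0$. Its stopping rung $\kappa$ is the *bin* of $x$.

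A batch at *level* $(j,k)\in[J]^2$ has three steps.

1. Draw $x_1,\dots,x_M\sim\mathcal D$, and decide for each $i$ whether $\kappa_i=k$.
2. Let $I$ contain the first $Q$ indices in bin $k$, or all of them if there are fewer.
3. Run a fresh shared probe at each selected prompt, and set
$$g_{jk}(e)=\frac1{\alpha M}\sum_{i\in I}\xi_j(e,x_i)\in[0,15].$$

Prompts beyond the quota are discarded, with no importance correction.

### 3.3 The Rollout Adversary: Equal Budget for Every Level

A batch at level $(j,k)$ uses at most
$$c_{jk}=40\,\ell\,2^kMr_j+Q\lceil4Cr_j\rceil\tag{4}$$
rollouts. Each round selects level $(j,k)$ with probability $p_{jk}=1/(J^2c_{jk})$ and is idle with the remaining probability. The loss charged to $e=(\pi,t)$ is
$$Z(e)=t+4\Delta_j\,g_{jk}(e)/p_{jk},\tag{5}$$
or $Z(e)=t$ in an idle round. The *nominal cost* of a round is $c_{jk}$, or zero if it is idle. Its expectation is exactly one.

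### 3.4 The Policy Update

Let $c_0$ be a sufficiently large universal constant, and set
$$V_0=c_0\ell^7(1/\alpha+C\nu),\qquad V_1=c_0\ell^7C,$$
$$\eta=\frac{\Delta}{V_0+V_1\bar\nu},\qquad T=\Big\lceil\frac{\log(16|\mathcal E|/\delta^2)}{\eta\Delta}\Big\rceil.$$
Draw the levels of all $T$ rounds in advance. Redraw the whole sequence until its total nominal cost is at most $2T$. Starting from the uniform distribution $\rho_1$, update
$$\rho_{n+1}(e)\propto\frac{\rho_n(e)}{1+\eta Z_n(e)}.$$
The output is $\hat\pi=\frac1T\sum_{n=1}^T\pi_{\rho_n}$. We call this algorithm **Quota-GDRO**.

### 3.5 A Static Variant

The static variant has levels $j\in[J]$ and no bins. It runs a shared probe on all $M$ prompts of a batch and uses
$$g_j(e)=\frac{\min\{Q,\sum_{i=1}^M\xi_j(e,x_i)\}}{\alpha M},\qquad c_j=M\lceil4Cr_j\rceil,\qquad p_j=\frac1{Jc_j}$$
in place of $g_{jk}$, $c_{jk}$ and $p_{jk}$. It takes $V_1=c_0\ell^7C/\alpha$ and $V_0=\nu V_1$, and returns the policy of an expert with the largest final weight. Its whole allocation can be fixed before any outcome is seen.

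## 4 Analysis

This section states the results. Appendices A and B prove the two theorems.

### 4.1 Motivation: Why Coarse Bins Lose Nothing

A GDRO adversary usually plays a probability distribution over prompts, and a best response needs accurate difficulty estimates. Our adversary is unnormalized. Apart from the threshold $t$, it charges only for the nonnegative excess $(L_\pi-t)_+$. Discarding prompts can therefore only help the comparator.

The current mixture must still be charged at least its true risk. With high probability, its worst group has fewer than $3\alpha M$ members in a batch. If a bin fits within the quota, all of the group's members in that bin are kept. If the bin overflows, at least $14\alpha M$ prompts are kept. These outweigh the group's members, because difficulties in one bin differ by a factor of at most $9/2$. In both cases, estimates that are accurate only to a constant factor give an inequality that loses no constant factor.

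The costs balance as well. Roughly, recognizing level $(j,k)$ takes $2^k/\Delta_j^2$ rollouts per prompt, while that level contributes $2^{-k}\Delta_j^2$ to the second moment. Expensive levels can be visited rarely.

### 4.2 Upper Bounds: The Two Costs Add

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\mathrm{OPT}\le\nu$. Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and
$$\Gamma=\log^7\!\Big(\frac2{\alpha\epsilon}\Big)\log\frac{2|\Pi|}{\epsilon\delta}.$$
Each of the following learners succeeds with probability at least $1-\delta$.

**(a)** Quota-GDRO, which has budget $O\big(\Gamma(C\bar\nu+1/\alpha)/\epsilon^2\big)$.

**(b)** The static variant, which is committed, returns a member of $\Pi$, and has budget $O\big(\Gamma C\bar\nu/(\alpha\epsilon^2)\big)$.

The smaller of these budgets is $O\big(\Gamma C\bar\nu/(\alpha\epsilon^2G)\big)$.

*Proof.* Appendix A.

### 4.3 Lower Bounds: What Each Component Contributes

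**Theorem 4.2.** Let $B\ge1$ and $C\ge2$ be integers, and let $\alpha\in(0,1]$, $\nu\in[0,1]$ and $\epsilon\in(0,1/64]$. Put
$$N_0=\frac{BC\bar\nu}{\alpha\epsilon^2}.$$
There are $\mathcal D$, $\pi_{\rm ref}$ and a class of $C^B$ policies satisfying Assumption 2.1 with the following property. Suppose a learner with budget $N$ succeeds with probability at least $3/4$ for every verifier with $\mathrm{OPT}\le\nu$. Then:

**(a)** $N\gtrsim N_0/G$.

**(b)** If the learner is committed, $N\gtrsim N_0$.

**(c)** If it returns a mixture of at most $s$ members of $\Pi$, where $s\le1/(32\epsilon)$, then $N\gtrsim N_0/(1+s\bar\nu)$.

**(d)** If it is fixed-pilot and $\nu=1$, then $N\gtrsim N_0\big/\big(1+C\epsilon^2\log\frac{C}{\alpha\epsilon}\big)$.

Parts (a)–(c) hold even if success is required only for deterministic verifiers.

*Proof.* Appendix B.

Since $B=d/\log C$, parts (a) and (b) match Theorem 4.1 up to logarithms. So does part (c) with $s=1$.

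> **Key Finding.** In the setting of Section 2, with $C\ge2$, $|\Pi|\ge C$ and $\epsilon\le1/64$, the minimax number of rollouts is
> $$\tilde\Theta\!\left(\frac d{\epsilon^2}\Big[\,C\bar\nu+\frac{\min\{1,C\bar\nu\}}{\alpha}\Big]\right).$$

**Interpretation.** For the average failure rate ($\alpha=1$), adaptive allocation has no worst-case advantage beyond logarithms. The same holds when $C\bar\nu\le1$. In the hard instances for that regime, detecting a hard prompt costs as much as exploring it.

When $C\bar\nu\ge1/\alpha$, adaptivity removes the entire factor $1/\alpha$. Protecting all hidden groups then has the same minimax cost as average-case training with the same $\nu$.

Realizability does not always give a fast rate. For $\nu=0$ and $C\ge1/\epsilon$, the complexity is $\tilde\Theta\big(dC/\epsilon+d/(\alpha\epsilon^2)\big)$.

### 4.4 A Consequence for pass@k

**Corollary 4.3.** Suppose some $\pi^\star\in\Pi$ with $\pi^\star\le C\pi_{\rm ref}$ has $\mathbb E L_{\pi^\star}\le\epsilon_0$, where $\epsilon_0$ is known. Let $0<\zeta\le1-\epsilon_0$. Using
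$$\tilde O\Big(dC\,(1+\epsilon_0/\zeta)^2+d\,(\epsilon_0+\zeta)/\zeta^2\Big)$$
rollouts, one obtains with probability $1-\delta$ a mixture whose pass@$k$ is at least $1-\epsilon_0-2\zeta$ for all $k\ge2(1+\epsilon_0/\zeta)\log(1/\zeta)$.

*Proof.* Take $\alpha=\epsilon_0+\zeta$, $\epsilon=\zeta/(2\alpha)$ and $\nu=1$. Then $R_\alpha(\pi^\star)\le\epsilon_0/\alpha=1-2\epsilon$. Theorem 4.1(a) and Remark 2.2 give $R_\alpha(\hat\pi)\le1-\epsilon$. The set $\{L_{\hat\pi}>1-\epsilon\}$ therefore has mass below $\alpha$, so $\mathbb E L_{\hat\pi}^k\le\alpha+e^{-k\epsilon}\le\epsilon_0+2\zeta$. ∎

## 5 Additional Related Work

### 5.1 Curricula and Rollout Allocation

The closest result is due to Rajaraman et al. (2026). Assuming a perfectly accurate policy in the class, they use boosting to reduce the rollouts needed for error $\zeta$ from $\tilde O(dC/\zeta)$ to $\tilde O(dC+d/\zeta)$. We take from them the idea of using cheap evaluations to decide where to pay for coverage. Corollary 4.3 has the same order whenever $\epsilon_0\lesssim\zeta$, although it measures pass@$k$ and they measure final-answer accuracy. Theorem 4.1 reaches an arbitrary nonzero worst-group optimum to additive accuracy.

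Difficulty bins and the division into two adversaries come from Panaganti et al. (2026). Our quota plays a role similar to their correction for bin frequency. Other allocation rules optimize proxies such as gradient variance or per-prompt utility (Nguyen et al., 2026; T. Wang et al., 2026; Zong et al., 2026).

### 5.2 Distributionally Robust Learning

For $n$ labeled groups with supervised feedback, sampling on demand gives the additive rate $\tilde O((d+n)/\epsilon^2)$ (Haghtalab et al., 2022; see also Soma et al., 2022). Those algorithms need a sampler for every group. For hidden groups, Duchi et al. (2023) obtain error $O(n^{-1/2}+m^{-1/2})$ from $n$ inputs with $m$ labels each. This amounts to $\epsilon^{-4}$ labels, in a setting with no exploration cost. Zhai et al. (2021) use randomized ensembles to improve conditional value-at-risk in classification.

### 5.3 Estimation and Online Learning Tools

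Our decomposition into scales is in the spirit of multilevel nested simulation (Giles and Haji-Ali, 2019; Şen et al., 2026), with random levels as in Rhee and Glynn (2015). Y. Wang et al. (2022) separate adaptive from uniform sampling for estimating functionals of a population of arms. Sharing rollouts by rejection is the replay method of Li et al. (2011). The second-moment analysis and the averaging step in the lower bound follow Auer et al. (2002). The logarithmic damping in the update is related to Neu (2015) and Sakhi et al. (2024).

Theorem 4.1(b) mainly combines these tools. To our knowledge, the quota argument (Lemma A.3), the additive rate and the characterization of $G$ are new.

## 6 Limitations and Future Work

**Computation.** Quota-GDRO keeps a weight for every expert. We give no efficient implementation for neural policies and report no experiments.

**Scope of the lower bounds.** They are worst-case statements, and particular datasets may allow larger savings. Parts (b) and (d) of Theorem 4.2 do not cover methods that repeatedly revise a prompt's allocation using its history. We do not analyze the implemented controllers of Panaganti et al.

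**Remaining gaps.** The logarithmic factors are not optimized. We have not proved matching upper bounds for general mixture sizes or for fixed-pilot learners. The benchmark is the best member of $\Pi$, and competing with the best mixture is a different problem.

## 7 Conclusion

For finite covered classes, adaptive rollouts reduce the minimax cost of robustness to hidden groups by a factor $\min\{1/\alpha,1+C\bar\nu\}$, up to logarithms. Coarse difficulty bins at several resolutions, a quota for each bin, and a mixture of policies attain this saving without identifying the worst group.

## Appendix A. Proof of the Upper Bounds

### A.1 The Ladder and the Probes

**Lemma A.1 (Ladder).** Let $D_j=\max\{\Delta_j,|z|\}$. For each $j$,
$$\Pr\big[|\hat z_j-z|\ge D_j/3\big]\le2e^{-\ell}.$$
Consequently, outside an event of probability at most $2Je^{-\ell}$,
$$\tau=j\ \Rightarrow\ \tfrac23\Delta_j\le z\le3\Delta_j,\qquad\qquad\tau=\infty\ \Rightarrow\ z\le\tfrac32\Delta.\tag{6}$$

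*Proof.* Each sample has variance at most $t+z\le\omega+D_j$. Bernstein's inequality bounds the probability by
$$2\exp\Big(-\frac{n_j(\omega)\,D_j^2}{20(\omega+D_j)}\Big).$$
This is at most $2e^{-\ell}$, since $D\mapsto D^2/(\omega+D)$ is increasing.

Suppose none of the $J$ deviations occurs. If $z<\frac23\Delta_j$, then $\hat z_j<z+D_j/3<\Delta_j$, so the ladder does not stop at $j$. If $z\ge\frac32\Delta_j$, then $\hat z_j>\frac23z\ge\Delta_j$, so it stops by rung $j$. Applying the second fact at rungs $j-1$ and $J$ gives the upper bounds in (6). For $j=1$, use $z\le1$. ∎

**Lemma A.2 (Probes decompose the excess).** For $e=(\pi,t)$ and $z=L_\pi(x)-t$,
$$z_+-3\Delta\ \le\ \sum_{j=1}^J4\Delta_j\,a_j(e,x)\ \le\ z_++\alpha\Delta.$$

*Proof.* Run the whole ladder and draw all the copies $\tilde z_j$ independently. Let $Y'=\tilde z_\tau$, and let $Y$ be $Y'$ clipped to $[0,4\Delta_\tau]$. Set both to zero when $\tau=\infty$. By independence,
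$$\mathbb EY'=z\Pr[\tau<\infty].$$

Outside an event of probability $4Je^{-\ell}$, (6) holds and $|\tilde z_j-z|<D_j/3$ for all $j$. In that case $\tau=j$ implies $\tilde z_j\in[0,4\Delta_j]$, so $Y=Y'$. Since $|Y-Y'|\le1$ always,
$$\big|\mathbb EY-z\Pr[\tau<\infty]\big|\le4Je^{-\ell}.$$
Thus $\mathbb EY\le z_++4Je^{-\ell}$. If $z>\frac32\Delta$, then (6) gives $\mathbb EY\ge z-6Je^{-\ell}$. Otherwise $\mathbb EY\ge0\ge z_+-\frac32\Delta$.

The sum in the lemma equals $\sum_j(1-\sigma_j)\,\mathbb E[Y\mathbf 1\{\tau=j\}]$. A Chernoff bound gives $\sigma_j\le e^{-r_j}\le e^{-\ell}$. As $0\le Y\le1$, the sum lies in $[\mathbb EY-e^{-\ell},\mathbb EY]$. Now apply (2). ∎

### A.2 The Quota Argument

Fix $\rho$ and write $\mu_{jk}=\mathbb E_{e\sim\rho}\,\mathbb E\,g_{jk}(e)$.

**Lemma A.3 (Quota).** For all $j,k\in[J]$, $e\in\mathcal E$ and $w\in\mathcal W$:

1. $\sum_{k'}\mathbb E\,g_{jk'}(e)\le\frac1\alpha\,\mathbb E_x\,a_j(e,x)$;
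2. $\sum_{k'}\mu_{jk'}\ge\mathbb E[w\,b_j]-2\Delta$;
3. $\mu_{jk}\le60\Delta_k$.

*Proof.* For the analysis, run every bin ladder to the end. The law of $(x,\kappa)$ then does not depend on $k$. The shared probes are fresh, so
$$\mathbb E\,g_{jk}(e)=\frac1{\alpha M}\,\mathbb E\sum_{i\in I}a_j(e,x_i),\qquad\mu_{jk}=\frac1{\alpha M}\,\mathbb E\sum_{i\in I}b_j(x_i).$$
The first expression is at most $\frac1\alpha\mathbb E[a_j(e,x)\mathbf 1\{\kappa=k\}]$. Summing over $k$ proves claim 1.

Mark each $x_i$ with probability $\alpha w(x_i)$, using independent randomness. The number of marks is $\mathrm{Bin}(M,\alpha)$. By a Chernoff bound, it is below $3\alpha M$ except with probability $e^{-\alpha M}\le e^{-\ell}$. Call the batch *good* if this holds and all $M$ bin ladders satisfy (6). A batch is bad with probability at most $\beta:=3JMe^{-\ell}$.

On a good batch,
$$\sum_{i\in I}b_j(x_i)\ \ge\sum_{i\text{ marked},\ \kappa_i=k}b_j(x_i).\tag{7}$$
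If bin $k$ has at most $Q$ members, this holds because $I$ contains them all. Otherwise the left side is at least $Q\cdot\frac23\Delta_k\ge9\alpha M\Delta_k$, and the right side is at most $3\alpha M\cdot3\Delta_k$.

The right side of (7) never exceeds $M$. Taking expectations gives
$$\mu_{jk}\ge\mathbb E\big[w\,b_j\mathbf 1\{\kappa=k\}\big]-\beta/\alpha.$$
By (6) and $\mathbb Ew=1$,
$$\mathbb E\big[w\,b_j\mathbf 1\{\kappa=\infty\}\big]\le\tfrac32\Delta+2Je^{-\ell}.$$
Summing over $k$ proves claim 2, since (2) gives $J\beta/\alpha+2Je^{-\ell}\le\Delta/2$.

On a good batch, every selected prompt has $b_j\le3\Delta_k$. Hence $\mu_{jk}\le15(3\Delta_k+\beta)\le60\Delta_k$, which is claim 3. ∎

### A.3 The Loss Estimator

For one round with a freshly drawn level, define
$$\mathsf m=\mathbb E_{e\sim\rho}\,\mathbb EZ(e),\qquad\mathsf v=\mathbb E_{e\sim\rho}\,\mathbb E\big[Z(e)^2\big].$$

**Lemma A.4.** For both algorithms, every $\rho$ and every $e=(\pi,t)$,
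$$\mathbb EZ(e)\le t+\tfrac1\alpha\,\mathbb E(L_\pi-t)_++\Delta,\tag{8}$$
$$\mathsf m\ge R_\alpha(\pi_\rho)-11\Delta,\tag{9}$$
$$\mathsf v\le V_0+V_1\mathsf m.\tag{10}$$

*Proof.* **Step 1: means for Quota-GDRO.** Inequality (8) follows from Lemma A.3(1) and Lemma A.2. For $w\in\mathcal W$, use Lemma A.3(2), the bound $\sum_j4\Delta_j\le4$, and then Lemma A.2:
$$\begin{aligned}\mathsf m=\mathbb E_\rho t+\sum_{j,k}4\Delta_j\mu_{jk}&\ge\mathbb E_\rho t+\mathbb E\Big[w\sum_j4\Delta_jb_j\Big]-8\Delta\\&\ge\mathbb E_\rho t+\mathbb E\big[w\,\mathbb E_\rho(L_\pi-t)\big]-11\Delta\\&=\mathbb E[wL_{\pi_\rho}]-11\Delta.\end{aligned}$$
The supremum over $w$ gives (9).

**Step 2: second moment for Quota-GDRO.** Since $t^2\le\nu$ and $g_{jk}^2\le15g_{jk}$,
$$\mathsf v\le2\nu+480J^2\sum_{j,k}\Delta_j^2c_{jk}\mu_{jk}.$$
Equations (2)–(4) give
$$\Delta_j^2c_{jk}\lesssim\ell^3(\nu+\Delta_j)\big(2^k/\alpha+C\big).$$
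We have $2^k\mu_{jk}\le60$ by Lemma A.3(3), and $\mu_{jk}\le15$. Therefore
$$\Delta_j^2c_{jk}\mu_{jk}\lesssim\ell^3\big(1/\alpha+C\nu+C\Delta_j\mu_{jk}\big).$$
Sum over the $J^2$ levels, using $\sum_{j,k}4\Delta_j\mu_{jk}\le\mathsf m$ and $J\le\ell$. This gives (10).

**Step 3: the static variant.** Clearly $\mathbb Eg_j(e)\le\frac1\alpha\mathbb E_xa_j(e,x)$, so Lemma A.2 gives (8).

Mark prompts as in Lemma A.3. When there are fewer than $3\alpha M\le Q$ marks, the truncated sum in $g_j(e)$ is at least the sum over marked prompts. Thus
$$\mathbb Eg_j(e)\ge\mathbb E[w\,a_j(e,\cdot)]-e^{-\ell}/\alpha\ge\mathbb E[w\,a_j(e,\cdot)]-\Delta,$$
and (9) follows as in Step 1.

Finally, put $\mu_j=\mathbb E_\rho\mathbb Eg_j\le15$. Since $\Delta_j^2c_j\lesssim\ell^2(\nu+\Delta_j)C/\alpha$,
$$\mathsf v\le2\nu+480J\sum_j\Delta_j^2c_j\mu_j\lesssim\ell^4\,\frac C\alpha\,(\nu+\mathsf m).$$
This gives (10). ∎

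### A.4 Proof of Theorem 4.1

Until Step 4, let the levels be i.i.d., with no redrawing. Write
$$P(e)=\prod_{n=1}^T\big(1+\eta Z_n(e)\big)^{-1}.$$

**Step 1: the comparator.** Take an optimal policy and a minimizer $t^\star\le\mathrm{OPT}\le\nu$ in (1). Rounding $t^\star$ up to the grid increases the objective in (1) by at most $\Delta$. By (8), the resulting expert $e^\star$ has conditional mean loss at most $\mathrm{OPT}+2\Delta$ in every round. Hence $\mathbb E[1/P(e^\star)]\le\exp(\eta T(\mathrm{OPT}+2\Delta))$. By Markov's inequality, with probability at least $1-\delta/4$,
$$P(e^\star)\ge\tfrac\delta4\exp\big(-\eta T(\mathrm{OPT}+2\Delta)\big).\tag{11}$$

**Step 2: the mixture.** Let $\Phi_n=\mathbb E_{e\sim\rho_n}(1+\eta Z_n(e))^{-1}$. Let $\mathsf m_n$ and $\mathsf v_n$ be the moments of Section A.3 under $\rho_n$. Since $1/(1+u)\le1-u+u^2$ for $u\ge0$, the conditional mean of $\Phi_n$ is at most $\exp(-\eta\mathsf m_n+\eta^2\mathsf v_n)$.

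The product $\prod_n\Phi_n\exp(\eta\mathsf m_n-\eta^2\mathsf v_n)$ therefore has mean at most one. Also, $\prod_n\Phi_n=|\mathcal E|^{-1}\sum_eP(e)$. So with probability at least $1-\delta/4$,
$$\frac{P(e^\star)}{|\mathcal E|}\le\frac4\delta\exp\Big(-\eta\sum_n(\mathsf m_n-\eta\mathsf v_n)\Big).$$
Together with (11) and the choice of $T$, this gives
$$\frac1T\sum_n(\mathsf m_n-\eta\mathsf v_n)\le\mathrm{OPT}+3\Delta.\tag{12}$$

Let $\bar{\mathsf m}=\frac1T\sum_n\mathsf m_n$. We have $\eta V_0\le\Delta$ and $\eta V_1\le\Delta/\bar\nu\le1/20$. Thus (10) and (12) give
$$(1-\Delta/\bar\nu)\,\bar{\mathsf m}\le\mathrm{OPT}+4\Delta\le\bar\nu.$$
It follows that $\bar{\mathsf m}\le2\bar\nu$, and then that $\bar{\mathsf m}\le\mathrm{OPT}+6\Delta$. By convexity and (9),
$$R_\alpha(\hat\pi)\le\mathrm{OPT}+17\Delta\le\mathrm{OPT}+\epsilon.$$

**Step 3: the static output.** Here the law of $Z$ does not depend on $\rho$. Lemma A.4 therefore applies to each point mass, with moments $\mathsf m(e)$ and $\mathsf v(e)$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every $e$ satisfies
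$$P(e)\le\frac{4|\mathcal E|}\delta\exp\big(-\eta T(\mathsf m(e)-\eta\mathsf v(e))\big).$$
The selected expert $\hat e$ has $P(\hat e)\ge P(e^\star)$. With (11), this gives $\mathsf m(\hat e)-\eta\mathsf v(\hat e)\le\mathrm{OPT}+3\Delta$. Conclude exactly as after (12).

**Step 4: the budget.** The total nominal cost has mean $T$, so it is at most $2T$ with probability at least $1/2$. Redrawing conditions on this event. The failure probability therefore rises from at most $\delta/2$ to at most $\delta$. The budget is $2T$, which gives (a) and (b).

For the last claim, put $u=C\bar\nu$. Then
$$\frac u{\alpha G}=\max\Big\{u,\ \frac u{\alpha(1+u)}\Big\}.$$
This is at least $u/(2\alpha)$ if $u\le1$, and at least $(u+1/\alpha)/3$ if $u\ge1$. ∎

## Appendix B. Proof of the Lower Bounds

### B.1 Three Families of Verifiers

Let $\mathcal D$ be uniform on $[B]\times[U]$, where $U$ will be large. The first coordinate of a prompt is its *block*. Responses lie in $[C]$, and $\pi_{\rm ref}$ is uniform. For $\theta\in[C]^B$, the policy $\pi_\theta$ answers $\theta_i$ throughout block $i$. The learner may know $\mathcal D$ and query any prompt.

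Set $\gamma=16\epsilon$, $p_0=\nu/2$ and $p=p_0+\gamma\le3/4$. Draw $\theta$ uniformly. For $x$ in block $i$, let $p(x,y)=p_0$ if $y=\theta_i$, and $p(x,y)=p$ otherwise. Draw independent bits $H(x)\sim\mathrm{Ber}(\alpha)$, and call $x$ *hard* if $H(x)=1$.

- **Family I** (deterministic): $f(x,y)=H(x)F(x,y)$, with independent $F(x,y)\sim\mathrm{Ber}(p(x,y))$.
- **Family II** (deterministic): the values $f(x,y)\sim\mathrm{Ber}(\alpha p(x,y))$ are independent.
- **Family III** (noisy): $f(x,y)=p(x,y)$ on hard prompts, and $f(x,y)=p_0$ elsewhere.

Parts (a) and (b) use Family I. Part (c) uses Family II, with $\nu$ replaced throughout by $\nu'=\min\{\nu,1/s\}$. This ensures $sp\le1$. Part (d) uses part (b) and Family III.

We may assume $N\le N_0$. Below, $o(1)$ denotes convergence to zero in probability as $U\to\infty$, uniformly over learners with such a budget.

### B.2 Proof of Theorem 4.2

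**Step 1: success reveals $\theta$.** Let $S_i$ be the average of $\hat\pi(\theta_i\mid x)$ over block $i$, and let $S=\frac1B\sum_iS_i$.

Suppose $L_\pi=c+L'$, where $c$ is constant and $L'\ge0$ vanishes outside a set of mass $\alpha'$. Then (1) gives
$$c+\frac{\mathbb EL'}{\max\{\alpha,\alpha'\}}\le R_\alpha(\pi)\le c+\frac{\mathbb EL'}\alpha.$$
Apply this with $c=0$ in Families I and II, and with $c=p_0$ in Family III. In Families I and III, the set of hard prompts has mass $\alpha+o(1)$. In Family II, each of the finitely many policies fails on mass at most $\alpha p+o(1)$. A mixture of $s$ of them therefore has $\alpha'\le\alpha+o(1)$.

Given $\theta$ and the transcript, the variables at unqueried prompts are independent and keep their prior laws. At most $N_0$ prompts are queried. Chebyshev's inequality therefore gives, in every family,
$$R_\alpha(\hat\pi)=p-\gamma S+o(1),\qquad R_\alpha(\pi_\theta)=p_0+o(1).$$
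In particular, $\mathrm{OPT}\le\nu$ with probability tending to one. When $\nu=0$, this holds because $\pi_\theta$ never fails.

Success forces $S\ge15/16-o(1)$. Since $\frac34\cdot\frac{15}{16}>0.7$, we may fix $U$ so large that $\mathbb ES\ge0.7$.

**Step 2: reduction to one block.** Let $N_i$ count the rollouts in block $i$. In parts (b) and (d), count each pilot and each commitment in full when it is made. Put $\bar N=10N/B$. At most a tenth of the blocks have $N_i>\bar N$, so some fixed block $i$ satisfies
$$\mathbb E\big[S_i\mathbf 1\{N_i\le\bar N\}\big]\ge0.6.$$

Halt the learner just before $N_i$ would exceed $\bar N$. Let $\mathbb P_a$ be the law of the halted transcript given $\theta_i=a$. Let $\mathbb P_0$ be its law when $p(x,y)=p$ throughout block $i$.

Let $\phi_a$ be the average of $\hat\pi(a\mid x)$ over block $i$, set to zero if the learner is halted. Then $\sum_a\phi_a\le1$ and $\frac1C\sum_a\mathbb E_a\phi_a\ge0.6$. Since $C\ge2$,
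$$\frac1C\sum_{a=1}^C\mathrm{TV}(\mathbb P_0,\mathbb P_a)\ge0.1.\tag{13}$$

**Step 3: many informative queries are needed.** In Families I and III, let $W_a$ count the queries of response $a$ on hard prompts of block $i$. In Family II, let $W_a$ be $\alpha$ times the number of queries of $a$ in block $i$. For deterministic verifiers, count each pair $(x,y)$ only once. Put $W=\sum_a\mathbb E_0W_a$.

Condition on $H$ and on all other blocks. These have the same law under $\mathbb P_0$ and $\mathbb P_a$. Only the queries counted in $W_a$ then have different outcome laws.

Suppose $\nu\ge\epsilon$. The chain rule and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give
$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_a)\le\frac{4\gamma^2}\nu\,\mathbb E_0W_a.$$
By Pinsker's inequality, Jensen's inequality and (13), $W\ge C\nu/(200\gamma^2)$.

Suppose instead $\nu<\epsilon$. Coupling the outcomes until their first disagreement gives $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\gamma\,\mathbb E_0W_a$. Hence $W\ge C/(10\gamma)$.

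In both cases,
$$W\gtrsim C\bar\nu/\epsilon^2.\tag{14}$$

**Step 4: arbitrary learners.** Call a query *early* if no failure has yet been seen at its prompt. Under $\mathbb P_0$, the prompts of block $i$ are independent, and successes only lower the posterior probability of being hard. Given the past, an early query is therefore on a hard prompt with probability at most $\alpha$. It fails with probability at most $\alpha p$.

In expectation, at most $\alpha\bar N$ early queries are on hard prompts, and at most $\alpha p\bar N$ prompts ever show a failure. Each such prompt allows at most $C$ further distinct queries. Also $W\le\bar N$ and $p\le16\bar\nu$, so
$$W\le\bar N\min\{1,\ \alpha(1+Cp)\}\le16\,\alpha G\bar N.$$
With (14), this proves (a).

**Step 5: committed learners and small mixtures.** When a committed learner fixes a prompt's count, that prompt is hard with probability $\alpha$, independently of the past. Hence $W\le\alpha\bar N$, and (14) proves (b).

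In Family II, $W\le\alpha\bar N$ by definition. Thus $N\gtrsim BC(\nu'+\epsilon)/(\alpha\epsilon^2)$. Part (c) follows from
$$\nu'+\epsilon\ge\min\{\bar\nu,1/s\}\ge\frac{\bar\nu}{1+s\bar\nu}.$$

**Step 6: fixed pilots.** Let $\lambda=\log(C/(\alpha\epsilon))$, and let $c_1$ be a small universal constant.

The learner queries at most $N/k$ prompts. On a deterministic verifier, a committed learner can simulate it by querying all $C$ responses at each of those prompts. Part (b) then gives $CN/k\gtrsim N_0$. This proves (d) when $k\ge c_1/(\epsilon^2\lambda)$.

For smaller $k$, use Family III, where $p_0=1/2$ and $\gamma\le1/4$. Under $\mathbb P_0$, the outcomes at a prompt of block $i$ are i.i.d. given $H(x)$, whichever responses are chosen. They are $\mathrm{Ber}(p)$ if the prompt is hard and $\mathrm{Ber}(1/2)$ otherwise.

Let $\Lambda_x$ be the pilot's likelihood ratio in favor of $x$ being hard. Each term of $\log\Lambda_x$ has absolute value at most $4\gamma$. Under either value of $H(x)$, its mean is at most $4\gamma^2$.

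For small $c_1$ we have $k\gamma^2\le1/8$. Moreover, $N\le N_0$ implies $\log(\bar N/\alpha)\le3\lambda$. Hoeffding's inequality then gives, for small enough $c_1$,
$$\mathbb P_0[\log\Lambda_x>1]\le\exp\Big(-\frac1{128k\gamma^2}\Big)\le\frac\alpha{\bar N},$$
conditionally on the history before the pilot. There are at most $\bar N$ pilots in block $i$. So some pilot has $\log\Lambda_x>1$ with probability at most $\alpha$.

A prompt is hard with probability $\alpha$ when its pilot starts. At the time of commitment, it is hard with posterior probability at most $\alpha\max\{1,\Lambda_x\}$. This is at most $3\alpha$ unless $\log\Lambda_x>1$. Therefore
$$W\le3\alpha\bar N+\alpha\bar N=4\alpha\bar N.$$
With (14), this gives $N\gtrsim N_0$ and completes the proof of (d). ∎
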